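# DAGs with No Free Lunch: A Square-Root Barrier for Smooth Formulations of Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Gao and Yu gave a smooth formulation of Bayesian network structure learning whose Karush-Kuhn-Tucker (KKT) conditions characterize local minima, although the usual constraint qualifications fail. We determine how much of this degeneracy a reformulation can remove. Our measure is the exponent $\gamma$ for which the distance to feasibility is $O(\text{violation}^\gamma)$. On $d$ nodes their formulation has exponent $1/d$, and no finite system of infinitely differentiable constraints in the same variables does better. With auxiliary variables the optimum is exactly $1/2$. We attain it with $O(d^3)$ linear inequalities and one quadratic constraint. This formulation keeps the KKT characterization, and its penalty is exact with a coefficient that depends only on $d$, polynomially, and on the smoothness of the loss. Conversely, every tame formulation with a larger exponent has at least $(d-2)!/2$ spurious local minima on an open set of penalized least-squares problems. This includes all tame quasinormal formulations and all tame continuous parametrizations of acyclic graphs. An example shows that tameness cannot be dropped.

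## 1 Introduction

Score-based learning of a Bayesian network minimizes a loss over weighted directed acyclic graphs (DAGs). NOTEARS [2] turned this problem into a smooth program by expressing acyclicity through a matrix function. Wei, Gao and Yu [1] showed that the KKT conditions of that program fail except in a trivial case. They gave a reformulation whose KKT conditions are necessary for local minimality, and sufficient when the score is convex. They also showed that none of its feasible points is regular, or even quasinormal [1, Propositions 4 and 5].

This paper asks whether the remaining degeneracy belongs to their formulation or to acyclicity itself. We allow any finite number of auxiliary variables and constraints, and measure degeneracy by the exponent of a local error bound (Section 2). Quasinormality gives exponent $1$.

In Section 3, we prove three lower bounds on degeneracy. The main one, Theorem 3, says that an exponent above $1/2$ always creates local minima that the original problem does not have. It applies to every *tame* formulation, a class that contains everything built from polynomials, exponentials, logarithms and maxima. In particular, no tame redesign of a constraint-free parametrization such as [3] can avoid spurious local minima.

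In Section 4, we reach exponent $1/2$ with an explicit formulation based on widest paths. Its constraint function can be evaluated in $O(d^3)$ time, and a fixed penalty coefficient suffices for all losses of a given smoothness. Two further examples show that the hypotheses of the lower bounds are needed. Table 1 collects the results.

| Requirement on the formulation | Best possible regularity |
|---|---|
| KKT points are the local minima; $C^\infty$ constraints; no auxiliary variables | exponent $1/d$ |
| KKT points are the local minima | exponent $1/2$; Abadie's condition is impossible |
| No spurious local minima; tame | exponent $1/2$; Abadie's condition is possible, quasinormality is not |
| No spurious local minima | no constraints are needed |

*Table 1: Limits of smooth formulations of acyclicity.*

**More on related work.** Ng et al. [4] studied the effect of irregularity on augmented Lagrangian methods, and Deng et al. [5] built a search algorithm on the KKT conditions of [1]. Other constraint functions have been proposed to detect long cycles better [6, 7] or to avoid vanishing gradients [8].

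The closest lower bound is that of Wu et al. [9]. They show that a smooth exact constraint has no Taylor terms of order below the number of edges needed to complete a cycle. Parametrizations and boundary-constrained formulations lie outside their assumptions. Theorem 1 extends their idea to systems of inequalities, and Theorem 4 shows that auxiliary variables escape it.

Levin, Kileel and Boumal [10] study lifts of a set to a smooth manifold. They characterize the preservation of local minima by openness, and show that a nonlinear tangent cone obstructs the preservation of stationary points. Proposition 2 is a constrained version of that obstruction. Theorem 3 concerns local minima and needs a different argument.

## 2 Formulations of acyclicity

Let $d\ge2$. Let $\mathcal W$ be the space of real $d\times d$ matrices with zero diagonal, and let $\mathcal D\subset\mathcal W$ consist of those whose nonzero entries form a DAG. We study

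$$\min_W\ F(W)\quad\text{s.t.}\quad W\in\mathcal D.\tag{1}$$

A *score* is a function $F(W)=\ell(W)+\sum_{ij}\tau_{ij}|W_{ij}|$ with $\ell$ convex and $C^1$ and with $\tau_{ij}\ge0$. It is *smooth* if all $\tau_{ij}=0$.

Given $W\in\mathcal D$, a pair $(i,j)$ with $i\ne j$ is *blocked* if there is a directed path from $j$ to $i$, and *free* otherwise. Two nodes are *unrelated* if neither reaches the other. We write $E^{ij}$ for the matrix units and $F'$ for the directional derivative. The following lemma is essentially in [1]. All proofs are in Appendix A.

**Lemma 1.** *A matrix $W\in\mathcal D$ is a local minimum of (1) if and only if $F'(W;\pm E^{ij})\ge0$ for every free pair $(i,j)$.*

A **formulation** consists of an open set $U\subseteq\mathbb R^m$, finitely many functions $g_l:U\to\mathbb R$ with locally Lipschitz gradients, and a continuous map $\varphi:U\to\mathcal W$ such that

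$$\varphi(M)=\mathcal D,\qquad M=\{z\in U: g_l(z)\le0\text{ for all }l\}.$$

It replaces (1) by the minimization of $F\circ\varphi$ over $M$. An equation counts as two inequalities. A *parametrization* is a formulation with no constraints.

The *violation* at $z$ is $r(z)=\max\{0,\max_l g_l(z)\}$. The formulation has **exponent $\gamma$** at $z\in M$ if, for some $C$,

$$\operatorname{dist}(z',M)\le C\,r(z')^\gamma\quad\text{for all $z'$ near $z$}.$$

When no point is named, this is required at every $z\in M$. Regularity and the Mangasarian-Fromovitz condition imply quasinormality, which implies exponent $1$ for constraints with locally Lipschitz gradients [11]. A parametrization has every exponent.

The *linearized cone* $\mathcal L(z)$ consists of the directions $v$ with $\nabla g_l(z)\cdot v\le0$ for all active $l$. *Abadie's condition* says that all of these directions are tangent to $M$. By Farkas' lemma, $z\in M$ is a KKT point if and only if $\nabla(F\circ\varphi)(z)\cdot v\ge0$ for all $v\in\mathcal L(z)$.

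We call a formulation:

- **faithful** if, for every score, each local minimum of $F\circ\varphi$ on $M$ maps to a local minimum of (1). A local minimum that does not is *spurious*.
- **exact** if it is faithful, $\varphi$ is $C^1$, and for every smooth score, $z\in M$ is a KKT point precisely when $\varphi(z)$ is a local minimum of (1).
- **tame** if $M$ and $\varphi|_M$ are definable in an o-minimal expansion of the real field [12]. This holds for all finite formulas in arithmetic operations, $\exp$, $\log$ and $\max$ [13].

Our reference point is the formulation of [1]. Put $h(A)=\sum_{p=1}^dc_p\operatorname{tr}(A^p)$ with all $c_p>0$, and take

$$\varphi=W^+-W^-,\qquad h(W^++W^-)\le0,\quad W^\pm\ge0,\quad\langle W^+,W^-\rangle\le0.\tag{2}$$

The last constraint appears only in the appendix of [1], but the sufficiency result [1, Theorem 7] needs it. Without it, for $d=2$ and $F=W_{12}^2+(W_{21}-1)^2$, the point with $W_{12}^+=W_{12}^-=1$ and all other entries zero is a KKT point, although $W=0$ is not a local minimum.

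## 3 Analysis of smooth formulations

### 3.1 Formulations without auxiliary variables

We call a formulation *plain* in two cases. In the first, $z=W$ and $\varphi$ is the identity. In the second, $z=(W^+,W^-)$, $\varphi=W^+-W^-$, and $M$ contains the pair of positive and negative parts of every $W\in\mathcal D$. In either case we identify $W$ with this point of $M$. The class $C^{k-1,1}$ consists of the functions with locally Lipschitz derivatives of order $k-1$.

**Theorem 1.** *Let $k,q\ge2$.*

*(a) A plain formulation with $C^{k-1,1}$ constraints has no exponent above $1/\min(k,q)$ at a DAG with $q$ pairwise unrelated nodes.*

*(b) Formulation (2) is exact and has exponent $1/d$. For $k\le d$, some exact plain formulation with $C^{k-1,1}$ constraints has exponent $1/k$.*

Taking $W=0$ shows that (2) is optimal among plain $C^\infty$ formulations. The exponent $1/d$ has visible consequences. With the function $h$ used in the experiments of [1], a cycle of 15 edges of weight one passes the termination test $h\le10^{-10}$.

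### 3.2 Formulations with sufficient KKT conditions

We now allow auxiliary variables.

**Proposition 2.** *Suppose that $\varphi$ is $C^1$ and that, for every smooth score, all KKT points map to local minima of (1). Let $z\in M$ be such that $\varphi(z)$ has two unrelated nodes. Then there are $v\in\mathcal L(z)$ and $c>0$ such that, as $t\downarrow0$,*

$$r(z+tv)=O(t^2),\qquad\operatorname{dist}(\varphi(z+tv),\mathcal D)\ge ct.$$

*Hence Abadie's condition fails at $z$, and no exponent above $1/2$ holds there.*

The proposition applies at every DAG with more than one topological order.

### 3.3 Formulations without spurious local minima

One might accept additional KKT points in return for regularity, provided that they are not local minima. Our main result rules this out. It uses the least-squares score with covariance $\Sigma$ and a penalty level for each node:

$$F(W)=\tfrac12\operatorname{tr}\big((I-W)^T\Sigma(I-W)\big)+\sum_j\tau_j\|W_{\cdot j}\|_1.\tag{3}$$

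**Theorem 3.** *Consider any tame formulation with an exponent $\gamma>1/2$, and let $\tau>0$. There are levels $\tau_j\in\{\tau,2\tau\}$ and a nonempty open set of positive definite $\Sigma$ for which the formulation, with score (3), has at least $(d-2)!/2$ spurious local minima with distinct graphs.*

*In particular, no tame faithful formulation is quasinormal at all of its feasible points, and no tame parametrization is faithful.*

Two lemmas explain the threshold. The violation on a segment of length $\rho$ between feasible points is $O(\rho^2)$. The segment is therefore within $O(\rho^{2\gamma})$ of $M$, which is negligible compared with $\rho$ precisely when $\gamma>1/2$.

**Lemma 2.** *Suppose that an exponent $\gamma\in(1/2,1]$ holds at $z$. Then any $p,q\in M$ sufficiently near $z$ are joined by a continuous path in $M$ that stays within $O(\|p-q\|^{2\gamma})$ of the segment $[p,q]$.*

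In such a set, a tame wall has at most two sides at a typical point.

**Lemma 3.** *Consider a tame formulation with an exponent $\gamma>1/2$. Let a relatively open subset of $M$ be partitioned into definable sets $Z,O_1,\dots,O_4$, with each $O_e$ relatively open. Then the points of $Z$ that lie in the closures of at most two of the $O_e$ are dense in $Z$.*

A missing edge between unrelated nodes can be filled in four ways, with two directions and two signs. Lemma 3 shows that at least two of these are typically out of reach. We then choose data for which the only improvement is one of the two.

## 4 Constructions

### 4.1 A widest-path formulation

The function $h$ multiplies all the weights on a cycle, which causes the exponent $1/d$. We instead multiply the weight of an edge by the *width* of the best return path, where the width of a path is its smallest absolute weight. Widest paths are computed by the Floyd-Warshall recursion [14]:

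$$R^0_{ij}=\max(W_{ij},-W_{ij}),\qquad Q^k_{ij}=\min(R^{k-1}_{ik},R^{k-1}_{kj}),\qquad R^k_{ij}=\max(R^{k-1}_{ij},Q^k_{ij}).\tag{4}$$

Here $i,j,k$ are distinct. For $k\in\{i,j\}$, the symbol $R^k_{ij}$ stands for $R^{k-1}_{ij}$.

We encode (4) by complementarity in the standard way. The vector $z$ contains $W$ and one variable for each gate in (4), fewer than $2d^3$ variables in all. Let $P$ be the polyhedron defined by $v\ge a$ and $v\ge b$ for every gate $v=\max(a,b)$, and by $v\le a$ and $v\le b$ for every gate $v=\min(a,b)$. Put

$$H(z)=\sum_{\text{gates}}(v-a)(v-b)+\sum_{i\ne j}R^0_{ij}R^d_{ji}.$$

Every term is nonnegative on $P$, since $R^d\ge R^0\ge|W|$ there. The formulation is

$$\varphi(z)=W,\qquad z\in P,\qquad H(z)\le0.\tag{5}$$

It detects cycles of all lengths equally well.

**Lemma 4.** *If $z\in P$, then every cycle of $W$ has two distinct edges $e,f$ with $|W_eW_f|\le(d+2)H(z)$.*

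For example, if $H\le10^{-10}$ and $d\le10^8$, the threshold $0.3$ used in [1] always leaves a DAG.

**Theorem 4.** *Formulation (5) is tame and exact, and has exponent $1/2$. On $P$ we have $\operatorname{dist}_\infty(z,M)\le4d\sqrt{H(z)}$. At a local minimum $W\ne0$ of a smooth score, the multiplier of $H$ can be taken to be $\|\nabla F(W)\|_\infty/\omega$, where $\omega$ is the smallest absolute edge weight.*

The norms here are entrywise maxima. For comparison, at the path $1\to\dots\to d$ with weights $\omega$, the multiplier of $h$ in (2) must be at least $|(\nabla F)_{d1}|/(dc_d\,\omega^{d-1})$.

### 4.2 An exact penalty with a fixed coefficient

The exponent $1/2$ matches the quadratic error in linearizing a smooth loss. This suggests that a fixed multiple of $H$ can pay for removing all cycles. Thresholding is not enough, because it changes the loss to first order. We use an unbiased rounding instead. Sampling entries in proportion to their squares comes from matrix sparsification [15], and exact penalties calibrated by curvature are known for sparsity [16].

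Given $z\in P$ with $H(z)>0$, put $N=d(d-1)$ and $\theta=\sqrt{(d+2)H(z)}$. Call an edge *light* if $0<|W_e|\le\theta$ and *heavy* if $|W_e|>\theta$.

**Algorithm 1 (rounding).**

1. Select at most one light edge, choosing $e$ with probability $W_e^2/(2N\theta^2)$.
2. Delete all other light edges. If $e$ was selected, also delete every heavy edge $f$ with $|W_eW_f|\le\theta^2$.
3. Divide each remaining weight by the overall probability that its edge survives steps 1 and 2.

There are at most $d^2$ outcomes, so all of them can be tried.

**Theorem 5.** *Let $\nabla\ell$ be $L$-Lipschitz in the Frobenius norm, with $\ell$ not necessarily convex. Every outcome of Algorithm 1 is a DAG, and the best outcome $W'$ satisfies*

$$F(W')\le F(W)+Ld^5H(z).$$

*Hence, for every $\lambda>Ld^5$, the minimizers of $F+\lambda H$ over $P$ are precisely the points of $M$ that map to global minimizers of (1).*

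For least squares, $L=\|\Sigma\|_2$. No minimum edge weight or score gap enters the bound. By contrast, for $d\ge3$, no plain formulation with $C^3$ constraints has a penalty $\lambda r$ that is exact with $\lambda$ depending only on $d$ and $L$ (Appendix A.2).

### 4.3 Two boundary cases

Proposition 2 excludes Abadie's condition, but Theorem 3 cannot be strengthened to do so.

**Proposition 6.** *There is a faithful polynomial formulation that satisfies Abadie's condition at every feasible point.*

Nor can tameness be removed from Theorem 3.

**Proposition 7.** *There is a faithful $C^\infty$ parametrization with $d(d-1)+1$ variables.*

The extra variable selects the graph through nested Cantor sets. This device goes back to the work of McKinsey and Tarski on the topology of the real line [17].

## 5 Conclusion and future work

The failure of constraint qualifications found in [1] is unavoidable for exact formulations. The failure of quasinormality is unavoidable even for tame faithful ones. The severity of the failure is avoidable: the exponent can be raised from $1/d$ to $1/2$, and no further.

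Three questions remain. First, we do not know how many auxiliary variables a polynomial exact formulation needs to reach exponent $1/2$. Second, Theorem 3 uses two penalty levels and the objective $F\circ\varphi$. It does not cover a single common level, or formulations that add their own term to the objective. Third, Theorem 5 concerns rounding and global minimizers, and the behavior of local solvers on (5) has yet to be studied.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** If $(i,j)$ is free, then $W+tE^{ij}\in\mathcal D$ for all $t$. This gives necessity. Conversely, a DAG $W'$ near $W$ contains all the edges of $W$, so $W'-W$ vanishes on blocked pairs. The derivative $F'(W;\cdot)$ is a sum over coordinates. By convexity, $F(W')-F(W)\ge F'(W;W'-W)\ge0$. ∎

The following consequence will be used for several formulations.

**Lemma 5.** *If $\varphi:M\to\mathcal D$ is a homeomorphism, the formulation is faithful. If in addition $\varphi$ is linear and the inverse is piecewise linear, then every KKT point of a smooth score maps to a local minimum of (1).*

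*Proof.* The first claim is immediate. For the second, let $z$ be a KKT point, $W=\varphi(z)$, and $(i,j)$ a free pair. The curves $t\mapsto(\varphi|_M)^{-1}(W\pm tE^{ij})$ are feasible and are affine for small $t\ge0$. Their directions therefore lie in $\mathcal L(z)$. The KKT conditions give $(\nabla F(W))_{ij}=0$, and Lemma 1 applies. ∎

### A.2 Proofs for Section 3.1

**Proof of Theorem 1(a).** Let $p=\min(k,q)$, and fix a directed cycle through $p$ pairwise unrelated nodes of $W$. Let $z(a)$ be obtained by adding weights $a_1,\dots,a_p$ on this cycle to $W$, or to $W^+$ in the split variables.

Suppose that $a\ge0$ and some $a_i=0$. No path of $W$ joins two of the chosen nodes, so a cycle would have to consist of new edges only, which is impossible. Hence $z(a)\in M$.

Fix $\epsilon>0$ with $(p-1)(1+\epsilon)<p$. Choose rationally independent numbers $\alpha_i\in(1,1+\epsilon)$ and put $z_t=z(t^{\alpha_1},\dots,t^{\alpha_p})$. For each constraint $g$, write

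$$g(z(a))=T(a)+O(\|a\|^p),\qquad\deg T\le p-1.$$

If $T=0$, then $g(z_t)=O(t^p)$. Otherwise $T$ has a unique nonzero term $ca^\beta$ that minimizes $\alpha\cdot\beta$. Since $\alpha\cdot\beta<p$,

$$g(z_t)=c\,t^{\alpha\cdot\beta}(1+o(1)).$$

The monomial $a^\beta$ omits some variable. Setting that variable to zero gives a feasible curve with the same expansion. Thus $c<0$, and $g(z_t)<0$ for small $t$.

There are finitely many constraints, and every DAG omits an edge of the cycle. Hence

$$r(z_t)=O(t^p),\qquad\operatorname{dist}(\varphi(z_t),\mathcal D)\ge t^{1+\epsilon}.\tag{6}$$

Since $\varphi$ is linear, an exponent $\gamma$ must satisfy $p\gamma\le1+\epsilon$. Now let $\epsilon\to0$. ∎

Estimate (6) also proves the remark after Theorem 5. Take $W=0$, $p=3$ and $F=\frac12\|\cdot-\varphi(z_t)\|_F^2$, so that $L=1$. The penalized value at $z_t$ is $O(\lambda t^3)$. Every DAG has score at least $\frac12t^{2+2\epsilon}$, which is larger for small $t$ because $\epsilon<1/2$.

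**Proof of Theorem 1(b).** The feasible points of (2) are the positive and negative parts of DAGs, so Lemma 5 applies. At a local minimum, the multipliers of [1, Theorem 6], with multiplier zero for the last constraint, satisfy the KKT conditions. Thus (2) is exact.

Take a point with violation $r\le1$ in a fixed bounded set. Setting its negative entries to zero moves it by $O(r)$ and leaves violation $O(r)$. Subtracting $\min(W^+,W^-)$ from both matrices moves it by $O(\sqrt r)$ and does not increase $h$. A cycle of length $p$ with smallest weight $b$ contributes at least $c_pb^p$ to $h$. So every cycle has an edge of weight $O(r^{1/d})$, and deleting these edges gives a feasible point.

For the last claim, we use the regularized distance [18, Chapter VI]. For any closed set $M$ there is a function $\Delta$ that is comparable to $\operatorname{dist}(\cdot,M)$, is $C^\infty$ off $M$, and has derivatives of order $j$ bounded by $O(\operatorname{dist}(\cdot,M)^{1-j})$. Then $\Delta^k$ is $C^{k-1,1}$ and has zero gradient on $M$. Adding the constraint $\Delta^k\le0$ to (2) changes neither $M$ nor the KKT points, and gives exponent $1/k$. ∎

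### A.3 Proofs for Section 3.2

**Proof of Proposition 2.** Let $i,j$ be unrelated in $W=\varphi(z)$. For the score $F=\frac12\|\cdot-W-E^{ij}\|_F^2$, the matrix $W$ is not a local minimum, so $z$ is not a KKT point. As $\nabla(F\circ\varphi)(z)=-\nabla\varphi_{ij}(z)$, some $v_1\in\mathcal L(z)$ has $\nabla\varphi_{ij}(z)\cdot v_1\ne0$. In the same way, some $v_2\in\mathcal L(z)$ has $\nabla\varphi_{ji}(z)\cdot v_2\ne0$.

For all but at most two values of $s>0$, both derivatives are nonzero along $v=v_1+sv_2\in\mathcal L(z)$. Then $\varphi(z+tv)$ contains a 2-cycle with both absolute weights at least $ct$. The gradients of the constraints are locally Lipschitz, so $r(z+tv)=O(t^2)$. Finally, $\varphi$ is locally Lipschitz, so $\operatorname{dist}(z+tv,M)\ge c't$ for some $c'>0$. Both conclusions follow. ∎

### A.4 Proofs for Section 3.3

An exponent implies all smaller ones, so we may assume $\gamma\le1$.

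**Proof of Lemma 2.** Work in a small closed ball about $z$. Let $p,q\in M$ be at distance $\rho$. Lipschitz continuity of the gradients gives

$$g_l\big(\tfrac{p+q}2\big)\le\tfrac12\big(g_l(p)+g_l(q)\big)+O(\rho^2)\le O(\rho^2).$$

So some point of $M$ lies within $K\rho^{2\gamma}$ of the midpoint, where $K$ is independent of $p$ and $q$. If $\rho$ is small enough that $K\rho^{2\gamma-1}\le1/6$, this point is within $2\rho/3$ of both $p$ and $q$.

Repeat this subdivision on every segment. We obtain polygonal paths $\Gamma_n$ on $[0,1]$, with vertices in $M$ at the multiples of $2^{-n}$ and with segments of length at most $(2/3)^n\rho$. They satisfy

$$\sup\|\Gamma_{n+1}-\Gamma_n\|\le K(2/3)^n\rho^{2\gamma}.$$

All of them thus stay within $3K\rho^{2\gamma}$ of $[p,q]$, and hence inside the ball when $p,q$ are near $z$. They converge uniformly to a continuous path. Its values at dyadic parameters lie in $M$, which is closed in $U$, so the whole path lies in $M$. ∎

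We use three standard consequences of o-minimality [12].

- **(T1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** A definable function on an open subset of $\mathbb R^k$ is continuous on a dense open subset.
- **(T3)** A nonempty definable set is a $C^1$ submanifold near at least one of its points.

**Proof of Lemma 3.** Suppose the claim fails. Then a nonempty relatively open subset of $Z$ is covered by the triple intersections of the closures $\overline{O_e}$. These are finitely many closed sets, so one of them has relative interior in $Z$. Say it is $\overline{O_1}\cap\overline{O_2}\cap\overline{O_3}$.

Apply (T3) within this interior and permute coordinates. In some open subset of $\mathbb R^m$, the set $Z$ is then the graph of a definable Lipschitz map $\zeta$ on an open box $X\subseteq\mathbb R^k$, and the whole graph lies in all three closures. If $k=0$, the box is a point.

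For $e=1,2,3$ and $x\in X$, define

$$\delta_e(x)=\min\big\{1,\ \inf\{\|w\|:(x,\zeta(x)+w)\in O_e\}\big\}.$$

Since $(x,\zeta(x))\in\overline{O_e}$, every $x$ is the limit of a sequence on which $\delta_e\to0$. By (T2), the three functions have a common point of continuity $x_0$, and all three vanish there. Put $z_0=(x_0,\zeta(x_0))$.

The infima at $x_0$ are not attained, because $z_0\notin O_e$. By (T1), for every sufficiently small $t>0$ there are therefore points

$$p_e=z_0+(0,w_e)\in O_e,\qquad\|w_e\|=t,\qquad e=1,2,3.$$

Join $p_1$ to $p_2$ by the path of Lemma 2. For small $t$ it stays in the partitioned set. The $O_e$ are disjoint and relatively open, so the path meets $Z$ at some point $(x,\zeta(x))$.

This point is within $o(t)$ of $[p_1,p_2]$, so $\|x-x_0\|=o(t)$. As $\zeta$ is Lipschitz, the point is also within $o(t)$ of $z_0$. Hence the segment $[w_1,w_2]$ passes within $o(t)$ of the origin. Its endpoints have equal norms, so its closest point to the origin is its midpoint. Thus $w_1+w_2=o(t)$.

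The same holds for the other two pairs. Consequently

$$2w_1=(w_1+w_2)+(w_1+w_3)-(w_2+w_3)=o(t),$$

which contradicts $\|w_1\|=t$. ∎

**Proof of Theorem 3.** Fix two nodes $a,b$ and let $B$ be the set of the other nodes. For an ordering $\pi$ of $B$, let $G_\pi$ contain all forward edges within $B$ and all edges from $B$ to $\{a,b\}$. Let $V_\pi$ be the space of matrices supported in $G_\pi$, and let $S_\pi\subseteq V_\pi$ consist of those with support exactly $G_\pi$.

*Step 1: two of the four extensions are hidden.* A DAG that contains $G_\pi$ either lies in $S_\pi$ or has exactly one further edge. There are four such *extensions*:

$$W_{ab}>0,\qquad W_{ab}<0,\qquad W_{ba}>0,\qquad W_{ba}<0.$$

The preimages in $M$ of these five cases form a partition $Z,O_1,\dots,O_4$ as in Lemma 3.

For each pair of extensions, let $Y_{ee'}=\varphi\big(Z\setminus(\overline{O_e}\cup\overline{O_{e'}})\big)$. Since $\varphi(Z)=S_\pi$, Lemma 3 shows that the union of these six definable sets is dense in $S_\pi$. By (T2), their indicator functions are locally constant on a dense open set $S_\pi^\circ\subseteq S_\pi$. So each point of $S_\pi^\circ$ has a neighborhood contained in some $Y_{ee'}$. We say that $e$ and $e'$ are *hidden* on this neighborhood.

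*Step 2: one extension is hidden for half of the orderings.* Let $\Theta$ be the set of positive definite $\Sigma$ with $\Sigma_{ab}=\Sigma_{aB}\Sigma_{BB}^{-1}\Sigma_{Bb}$. For each $\pi$, the Cholesky factorization in the order $(\pi,a,b)$,

$$\Sigma=(I-W)^{-T}\Omega(I-W)^{-1},\qquad\Omega\text{ positive diagonal},$$

is a homeomorphism between $\Theta$ and $V_\pi\times\mathbb R_{>0}^d$. Here $W=W^\pi(\Sigma)$ is the unpenalized minimizer of (3) on $V_\pi$.

A finite intersection of dense open sets is dense. We can therefore choose $\Sigma^*\in\Theta$ with $W^\pi(\Sigma^*)\in S_\pi^\circ$ for every $\pi$. We choose it so close to $I$ that columns $a$ and $b$ of these matrices have $\ell_1$ norm below $0.1$.

By averaging, one extension is hidden near $W^\pi(\Sigma^*)$ for a set $\Pi$ of at least $(d-2)!/2$ orderings. After exchanging the names $a,b$ if necessary, it is the extension $\sigma W_{ab}>0$ for some sign $\sigma$.

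*Step 3: choice of data.* Let $\tau$ be small for now. Put $\tau_a=2\tau$ and $\tau_j=\tau$ for $j\ne a$. Let $\Sigma$ agree with $\Sigma^*$ except in the entry $\Sigma_{ab}=\Sigma_{ba}$, and let $\widehat W^\pi$ minimize (3) on $V_\pi$.

This minimizer does not depend on $\Sigma_{ab}$. By strong convexity it is continuous in the data and in $\tau$. For small $\tau$ and all $\pi\in\Pi$, it therefore lies in the neighborhood on which our extension is hidden.

Let $w_a,w_b\in\mathbb R^B$ be its columns $a$ and $b$, with sign vectors $s_a,s_b$. They do not depend on $\pi$, and their $\ell_1$ norms remain below $0.1$. Optimality gives

$$\Sigma_{Bj}=\Sigma_{BB}w_j+\tau_js_j,\qquad j=a,b.$$

The negative gradient of the loss, $C=\Sigma(I-\widehat W^\pi)$, thus has entries

$$C_{ab}=\Sigma_{ab}-w_a^T\Sigma_{BB}w_b-2\tau s_a^Tw_b,\qquad C_{ba}=\Sigma_{ab}-w_a^T\Sigma_{BB}w_b-\tau s_b^Tw_a.$$

They differ by at most $0.3\tau$. Choose $\Sigma_{ab}$ so that $\sigma C_{ab}=1.5\tau$. Then

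$$\sigma C_{ab}>\tau_b,\qquad|C_{ba}|<\tau_a.\tag{7}$$

As $\tau\to0$ we have $\Sigma_{ab}\to\Sigma^*_{ab}$, so $\Sigma$ is positive definite for small $\tau$. Fix such a $\tau$. The inequalities (7), and the membership of $\widehat W^\pi$ in the hiding neighborhoods, persist on an open set of covariances around $\Sigma$.

*Step 4: the spurious minima.* Take a covariance in this open set and $\pi\in\Pi$. There is a point $z\in M$ with $\varphi(z)=\widehat W^\pi$ near which the hidden extension does not occur. For $z'\in M$ near $z$, the DAG $W'=\varphi(z')$ therefore contains $G_\pi$ and has $\sigma W'_{ab}\le0$. The partial derivatives of $F$ at $\widehat W^\pi$ vanish on the edges of $G_\pi$. By convexity and (7),

$$F(W')-F(\widehat W^\pi)\ge\big(\tau_b|W'_{ab}|-C_{ab}W'_{ab}\big)+\big(\tau_a|W'_{ba}|-C_{ba}W'_{ba}\big)\ge0.$$

So $z$ is a local minimum. It is spurious, because $(a,b)$ is free and $F'(\widehat W^\pi;\sigma E^{ab})=\tau_b-\sigma C_{ab}<0$. The graphs $G_\pi$ are distinct.

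Finally, multiplying $\Sigma$ and $\tau$ by a common positive factor changes no local minima, so $\tau$ may have any prescribed value. ∎

### A.5 Proofs for Section 4.1

Let $z^*(W)$ be the point obtained by evaluating (4) exactly. Its entry $R^{*d}_{ji}$ is the largest width of a path from $j$ to $i$, or zero if there is no such path. The map $z^*$ is piecewise linear and is 1-Lipschitz in the maximum norm.

For $z\in P$, define the *gap* of a gate as $\min(|v-a|,|v-b|)$. This is the distance between $v$ and the correct output for the inputs $a,b$. Its square is at most the gate's term in $H$.

**Proof of Lemma 4.** Let $\eta_k$ be the largest gap among the gates $Q^k_{ij}$, or zero if there are none. Then $\sum_k\eta_k^2\le H$. Maximum gates never underestimate, so induction on $k$ gives $R^k_{ij}\ge R^{*k}_{ij}-\eta_1-\dots-\eta_k$. By the Cauchy-Schwarz inequality,

$$R^d_{ij}\ge R^{*d}_{ij}-\sqrt{dH}.$$

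Let $x\le y$ be the two smallest absolute weights on a cycle, with $x=|W_{ij}|$. The rest of the cycle is a path from $j$ to $i$ of width $y$. Hence $H\ge R^0_{ij}R^d_{ji}\ge x(y-\sqrt{dH})$, and so

$$xy\le H+\sqrt{xy}\,\sqrt{dH}\le H+\tfrac12xy+\tfrac12dH.$$

Rearranging gives $xy\le(d+2)H$. ∎

**Proof of Theorem 4.** On $P$, the equation $H=0$ says that all gaps vanish and that no edge has a return path. Thus $M=z^*(\mathcal D)$. The formulation is semialgebraic, and Lemma 5 applies to it.

*Multipliers.* Let $W$ be a local minimum of a smooth score, and let $z=z^*(W)$. By Lemma 1, $\nabla F(W)$ vanishes on free pairs. If $W=0$, all pairs are free and zero multipliers suffice.

Otherwise, write each term of $H$ as a product $u_1u_2$ of linear forms that are nonnegative on $P$. The product vanishes at $z$. For $z'\in P$, its derivative in the direction $z'-z$ is therefore $u_1(z)u_2(z')+u_2(z)u_1(z')\ge0$. Blocked pairs have $R^{*d}_{ji}\ge\omega$, so with $W'=\varphi(z')$,

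$$\nabla H(z)\cdot(z'-z)\ge\omega\sum_{(i,j)\text{ blocked}}|W'_{ij}|.$$

For $\lambda=\|\nabla F(W)\|_\infty/\omega$, it follows that $\nabla(F\circ\varphi+\lambda H)(z)\cdot(z'-z)\ge0$ for all $z'\in P$. Since $P$ is a polyhedron, these are the KKT conditions. Hence (5) is exact.

*Error bound.* Let $z\in P$. Every gap is at most $\sqrt H$, and (4) has depth at most $2d+1$. So $\|z-z^*(W)\|_\infty\le(2d+1)\sqrt H$. By Lemma 4, deleting the edges of absolute weight at most $\sqrt{(d+2)H}$ leaves a DAG. Therefore

$$\operatorname{dist}_\infty(z,M)\le\big(2d+1+\sqrt{d+2}\big)\sqrt H\le4d\sqrt H.$$

A point outside $P$ is within $O(r)$ of $P$, by Hoffman's error bound for linear inequalities. On bounded sets, moving it into $P$ changes $H$ by $O(r)$. This gives exponent $1/2$. ∎

### A.6 Proofs for Section 4.2

**Proof of Theorem 5.** The selection probabilities sum to at most $1/2$, so step 1 is well defined. By Lemma 4, every cycle has two edges with $|W_eW_f|\le\theta^2$. At least one of them is light, and step 2 never keeps both. Every outcome $\widetilde W$ is thus a DAG.

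Let $\kappa_e$ be the survival probability of edge $e$. Then $\mathbb E\widetilde W_e=W_e$ and $\mathbb E|\widetilde W_e|=|W_e|$, and the variance of $\widetilde W_e$ is $W_e^2(1-\kappa_e)/\kappa_e$.

For a light edge, the variance is at most $2N\theta^2$. A heavy edge $f$ is deleted only if the selected edge has $|W_e|\le\theta^2/|W_f|$. There are at most $N$ such edges, so

$$1-\kappa_f\le N\cdot\frac{\theta^4/W_f^2}{2N\theta^2}=\frac{\theta^2}{2W_f^2}\le\frac12.$$

Its variance is therefore at most $\theta^2$. Summing over edges gives $\mathbb E\|\widetilde W-W\|_F^2\le2N^2\theta^2$.

The linear term in the expansion of $\ell$ has mean zero, and the $\ell_1$ term is unchanged in expectation. Hence

$$\mathbb EF(\widetilde W)\le F(W)+LN^2(d+2)H(z)\le F(W)+Ld^5H(z),$$

where we used $(d-1)^2(d+2)\le d^3$. The best outcome is at least as good as the mean.

If $\lambda>Ld^5$, every $z\in P$ with $H(z)>0$ is thus strictly worse for $F+\lambda H$ than some point of $M$. On $M$ the penalized objective equals $F$. ∎

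### A.7 Proofs for Section 4.3

**Proof of Proposition 6.** Use the variables $W$ and one variable $u_{ij}=u_{ji}$ for each unordered pair. Take $\varphi=W$ and the constraints

$$u_{ij}\ge0,\qquad\pm W_{ij}\le u_{ij}^2,\qquad W_{ij}^2+W_{ji}^2=u_{ij}^4,\qquad W\circ\nabla h(W\circ W)=0,$$

where $\circ$ is the entrywise product. By [1, Lemmas 3 and 4], the last equation holds exactly for DAGs, and at a DAG $(\nabla h(W\circ W))_{ij}>0$ for every blocked pair. Since $u$ is a continuous function of $W$ on $M$, Lemma 5 gives faithfulness.

Let $(\dot u,\dot W)$ lie in the linearized cone at a feasible point.

- If $u_{ij}=0$, the inequalities give $\dot u_{ij}\ge0$ and $\dot W_{ij}=\dot W_{ji}=0$.
- If $W_{ij}\ne0$, the last equation gives $\dot W_{ji}=0$, and the quartic equation gives $\dot W_{ij}=2\operatorname{sign}(W_{ij})u_{ij}\dot u_{ij}$.

Fix a topological order of $W$. Give each forward pair the weight $\pm(u_{ij}+t\dot u_{ij})^2$, keeping the signs of the existing edges, and give each backward pair weight zero. Together with $u+t\dot u$, this is a feasible curve for small $t\ge0$, and its derivative at $t=0$ is $(\dot u,\dot W)$. So every linearized direction is tangent. ∎

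**Proof of Proposition 7.** A *signed DAG* is a DAG with a sign on each edge. We label each $s\in(0,1)$ with a signed DAG $G(s)$. The labeling is recursive and starts from the interval $(0,1)$ and the empty graph.

Suppose we are given an open interval $J$ and a signed DAG $G$. If no edge can be added to $G$, label all of $J$ with $G$. Otherwise, list cyclically the signed DAGs obtained by adding one edge to $G$. Form the middle-thirds Cantor set on $\overline J$, and label its points in $J$ with $G$. On each gap of generation $n$, recurse with the $n$th graph in the list. The recursion has depth at most $\binom d2$.

The labeling has three properties.

1. Every signed DAG occurs as a label.
2. Each $s$ lies in an open interval on which all labels contain $G(s)$.
3. Every one-edge extension of $G(s)$ occurs as a label arbitrarily near $s$. Indeed, a point of a Cantor set on $\overline J$ has a whole gap of generation $n$ within distance $3^{1-n}$, for every $n$.

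By property 2, the set of $s$ whose label contains the edge $(i,j)$ with sign $\pm$ is open. Choose a nonnegative $C^\infty$ function $\chi_{ij}^\pm$ that is positive exactly on this set. For $V\in\mathcal W$ and $i\ne j$, define

$$\varphi(s,V)_{ij}=e^{V_{ij}}\big(\chi^+_{ij}(s)-\chi^-_{ij}(s)\big).$$

This matrix has sign pattern $G(s)$, and $V$ adjusts its magnitudes freely. By property 1, $\varphi$ maps onto $\mathcal D$.

Suppose that $W=\varphi(s,V)$ is not a local minimum of (1). Lemma 1 gives a free pair $(i,j)$ and a sign $\sigma$ with $F(W+t\sigma E^{ij})<F(W)$ for all small $t>0$. If $W_{ij}\ne0$, such matrices are reached by varying $V_{ij}$.

Otherwise, property 3 gives points $s_n\to s$ whose label is $G(s)$ together with this signed edge. We can choose $V_n\to V$ so that the existing weights do not change. Then $\varphi(s_n,V_n)=W+t_n\sigma E^{ij}$ with $t_n>0$ and $t_n\to0$. In both cases $(s,V)$ is not a local minimum, so the parametrization is faithful. ∎
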